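# Robust Generalization beyond the Observed Severities: Minimax Rates for Photon-Limited Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under photon-limited corruption, each training image is hit by a Poisson number of random elementary corruptions, and a classifier should be accurate at every severity up to $S$. Severity $S$ is factorially rare, so guarantees that rely on worst-group examples stop at $S\approx\log n/\log\log n$. We show that when the elementary corruptions commute, as additive noise does, the true limit is $S\approx\sqrt{n/d}$. For a class of VC dimension $d$ that is closed under the corruptions, the minimax excess worst-case risk has order $S\sqrt{d/n}$. The clean distribution and the noise law are both arbitrary and unknown, and no paired images are needed.

We then determine how much annotation this requires. With none, learning is impossible in general. If corrupted examples are flagged, or if the clean data lie on a thin set, the rate is $(S+\frac1{\pi-\lambda})\sqrt{d/n}$ for Poisson mean $1\le\lambda<\pi$, and learning is impossible for $\lambda\ge\pi$. Finally, we classify all finite annotation schemes: the fully annotated rate is attainable exactly when an explicit holomorphic map embeds the closed unit disc.

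## 1. Introduction

The corruptions that hurt a vision model most are often those it has rarely seen. Huang et al. [1] describe this through *photon-limited corruptions*. A corruption is a composition of $s$ elementary corruptions, called photons, and the severity $s$ has probability $p_s=e^{-\lambda}\lambda^s/s!$. Writing $P_s$ for the data distribution at severity $s$, one wants to minimize

$$W_S(h)=\max_{0\le s\le S}P_s\big(h(x)\ne y\big).\tag{1}$$

They pose the problem in a *distribution-aware* setting, where severities are annotated, and a *distribution-agnostic* setting, where they are not. Their method, SharpDRO, minimizes the loss and the sharpness on the worst observed group. Their theorem concerns convergence to a stationary point. It leaves open the statistical question: **to which severities can one generalize from $n$ examples, and with what annotations?**

The usual answer is pessimistic. Uniform convergence within each group gives an error of order $\sqrt{d/(np_S)}$ for large $S$, which requires $n\gtrsim d\,S!/\lambda^S$. Beyond severity about $\log n/\log\log n$ there are no examples to reweight.

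This answer ignores that all severities come from one mechanism. Estimating that mechanism looks hopeless, since it is a high-dimensional deconvolution problem whose solution need not be unique. We show that it does not have to be estimated well. Any noise law that explains the mild corruptions, as far as the classifiers can tell, also predicts their risks under severe corruptions.

Our contributions are as follows.

- **Distribution-aware rate.** For commuting corruptions, $\Theta(S^2d/\varepsilon^2)$ examples are necessary and sufficient for excess risk $\varepsilon$. An optimal learner uses only severities $0$ and $1$ (Theorem 1). Without commutativity, order $S!/\lambda^S$ examples can be necessary (Proposition 4).
- **Distribution-agnostic rate.** Learning without annotation is impossible in general. When the clean data lie on a thin set, we find the exact rate, which has a phase transition at $\lambda=\pi$ (Theorem 2).
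- **Classification of annotations.** For every coarse or noisy severity annotation with finitely many values, we give a necessary and sufficient condition for learning, and another for learning at the optimal rate (Theorem 3).

Section 2 reviews earlier work. Section 3 presents the method and the theorems, and Section 4 examines their consequences. Section 5 concludes. The theorems are proved in the supplementary material.

## 2. Robust Generalization Methods

**Reweighting.** GroupDRO [2] and SharpDRO [1] emphasize the worst observed group. Chatterji et al. [3] show in nonparametric models that the minority sample size governs the minimax risk, unless the groups overlap strongly or the learner uses further structure. Multi-distribution learning [4, 5] needs only $\widetilde O((d+S)/\varepsilon^2)$ examples, but it samples on demand from every group, including the most severe.

**Learning with transformations.** Montasser et al. [6] bound the worst-case risk over a given collection of transformations through the VC dimension of the composed class. They also note that networks with a linear first layer absorb linear transformations. Robey et al. [7] learn a corruption model from data and find empirically that training with it helps at unseen severities. Lampert [8] extrapolates a sequence of distributions by fitting an operator to kernel embeddings.

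**Decompounding.** Recovering a jump law from random sums goes back to Buchmann and Grübel [9]; see [10] for general counting laws. Garnier [11] allows unknown additive noise on the line with a nonvanishing characteristic function. The resulting rates depend on smoothness and can be logarithmic. For a compound Poisson process on the circle with observed increments, Nickl and Söhl [12] assume $\lambda<\pi$ and show with opposite quarter-turns that this is sharp for identifiability. That aliasing example is the origin of the constant $\pi$ in our lower bound.

**Discussion.** In our problem the target distributions can be neither sampled nor simulated. Increments are never observed, because each example starts from a fresh draw of an arbitrary unknown law. To our knowledge, no earlier result gives a sample complexity polynomial in $S$ in this setting, or characterizes the annotations that suffice.

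Several of our tools are classical: minimum-distance estimation [13], distances defined by a hypothesis class [14], Lindeberg's telescoping argument, and Assouad's method [15]. The use of Bézout identities parallels multichannel deconvolution [16]. Here the channels are themselves unknown, which leads to identities in two variables.

## 3. Methodology

A *model* consists of an input space $\mathcal X$, a family $G$ of maps $u:\mathcal X\to\mathcal X$, and a class $\mathcal H$ of classifiers $\mathcal X\to\{\pm1\}$, such that

- **(A1)** $u\circ v=v\circ u$ for all $u,v\in G$;
- **(A2)** $h\circ u\in\mathcal H$ for all $h\in\mathcal H$ and $u\in G$.

Examples of $G$ are all additive noises $x\mapsto x+u$, all pixelwise gains and masks $x\mapsto u\odot x$, and all circular blurs $x\mapsto u*x$. In each case (A2) holds for any network whose first layer is an unconstrained affine map.

An *instance* is a law $P_0$ on $\mathcal X\times\{\pm1\}$ together with a law $\nu$ on $G$. Let $K=K_\nu$ be the Markov operator on measures that replaces $(x,y)$ by $(u(x),y)$, with an independent $u\sim\nu$. Then $P_s=K^sP_0$.

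A training example is drawn by taking $s\sim\mathrm{Poisson}(\lambda)$ and then, independently given $s$, a pair $(x,y)\sim P_s$ and an annotation $a\sim\Lambda(\cdot\mid s)$. The learner sees $n$ independent triples $(x,y,a)$. It knows the model, $\lambda$ and $\Lambda$, but not the instance. The minimax excess risk is

$$\mathfrak M_n(S,d)=\sup_{\substack{\text{models with}\\ \mathrm{VC}(\mathcal H)\le d}}\ \inf_{\hat h}\ \sup_{P_0,\nu}\ \mathbb E\Big[W_S(\hat h)-\inf_{h\in\mathcal H}W_S(h)\Big].$$

Learners may be randomized and may output classifiers outside $\mathcal H$. Throughout, $S\ge1$ and $n\ge d\ge d_0$, where $d_0$ is an absolute constant. We adopt the usual measurability conventions of VC theory.

### 3.1. Fitting and Iterating the Corruption

For a finite complex measure $\mu$, put

$$\|\mu\|=\sup_{h\in\mathcal H}|\mu(E_h)|,\qquad E_h=\{(x,y):h(x)\ne y\}.$$

Let $g_a(z)=\sum_sp_s\Lambda(a\mid s)z^s$. The part of the training law with annotation $a$ is the measure $Q_a=g_a(K)P_0$. Its empirical version is $\widetilde Q_a=\frac1n\sum_{i:a_i=a}\delta_{(x_i,y_i)}$.

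> **Algorithm 1.** Each minimization is carried out to accuracy $1/n$.
>
> 1. *If severities are annotated:* let $\widetilde P_0,\widetilde P_1$ be the empirical laws at severities $0$ and $1$. Set $\hat P_0=\widetilde P_0$ and choose $\hat\nu$ to minimize $\|K_{\hat\nu}\widetilde P_0-\widetilde P_1\|$.
> 2. *Otherwise:* choose an instance $(\hat P_0,\hat\nu)$ to minimize $\sum_a\|g_a(K_{\hat\nu})\hat P_0-\widetilde Q_a\|$.
> 3. Output $\hat h\in\mathcal H$ minimizing $\max_{s\le S}(K_{\hat\nu}^s\hat P_0)(E_h)$.

Step 1 is convex in $\hat\nu$ and does not use $\lambda$. No restriction is placed on $\hat\nu$, and the complexity of $G$ does not appear in our bounds.

Step 3 can be read as a flatness criterion. For additive noise and a first layer $x\mapsto Wx+b$, the risk at severity $s$ is the clean risk averaged over the weight perturbation $b\mapsto b+W(u_1+\dots+u_s)$. Thus the Euclidean ball of SharpDRO is replaced by a random walk learned from the data.

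### 3.2. Distribution-Aware Robust Generalization

**Theorem 1.** *If $a=s$, then, with constants depending only on $\lambda$,*

$$\mathfrak M_n(S,d)\asymp\min\Big\{1,\ S\sqrt{d/n}\Big\}.$$

*Algorithm 1 attains the upper bound in every model.*

The excess risk therefore tends to zero exactly when $S=o(\sqrt{n/d})$. Almost none of these severities occur in the training set.

### 3.3. Distribution-Agnostic Robust Generalization

When annotations are missing, Huang et al. treat corrupted examples as out-of-distribution and try to detect them. We consider two idealizations of this idea.

The first is the *clean flag* $a=\mathbf 1\{s\ge1\}$.

The second uses no annotation. The model includes a known class $\mathcal M$ of subsets of $\mathcal X$, with VC dimension at most $d$. An instance has *thin support* if its clean inputs lie almost surely in some unknown $M\in\mathcal M$, while every set in $\mathcal M$ has probability zero at every severity $s\ge1$. For example, the clean images may lie on an unknown proper algebraic variety of bounded degree, with additive noise that has a density. In this setting, the supremum in $\mathfrak M_n$ runs over instances with thin support.

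**Theorem 2.** *Let $\lambda\ge1$. All constants below are absolute.*

*(a) With no annotation and no restriction on the instance, $\mathfrak M_n(S,d)\ge c>0$ for all $n$ and $S$.*

*(b) With the clean flag, or with thin support and no annotation,*

$$\mathfrak M_n(S,d)\asymp\begin{cases}\min\Big\{1,\ \Big(S+\dfrac1{\pi-\lambda}\Big)\sqrt{d/n}\Big\},&\lambda<\pi,\\[2mm] 1,&\lambda\ge\pi.\end{cases}$$

At the value $\lambda=1$ used in [1], severity labels are thus worth only a constant factor once the clean data are thin. For $\lambda\ge\pi$, even a perfect detector of corrupted examples is insufficient.

### 3.4. General Annotations

Let the annotation take values in a finite set $\mathsf A$, each with positive probability. Define an entire map $\Gamma:\mathbb C\to\mathbb C^{\mathsf A}$ by

$$\Gamma_a(z)=e^{-\lambda z}\sum_{s\ge0}\Lambda(a\mid s)\frac{(\lambda z)^s}{s!}.\tag{2}$$

For real $z\ge0$, this is the law that the annotation would have at Poisson mean $\lambda z$. Write $\mathbb D$ for the open unit disc and $\mathbb T$ for the unit circle.

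**Theorem 3.** *Exactly one of the following cases occurs. Constants depend on $\lambda$ and $\Lambda$.*

*(i) $\Gamma$ is injective on $\overline{\mathbb D}$, and $\Gamma'$ has no zero there. Then*

$$\mathfrak M_n(S,d)\asymp\min\{1,S\sqrt{d/n}\}.$$

*(ii) $\Gamma$ is injective on $\overline{\mathbb D}$, and $\Gamma'$ has a zero on $\mathbb T$ but none in $\mathbb D$. Then learning is possible but strictly slower. For some $\alpha>0$,*

$$\mathfrak M_n(S,d)\le CS(d/n)^\alpha\ \text{ for all }S,\qquad \mathfrak M_n(S,d)\ge c_S(d/n)^{1/3}\ \text{ for }S>\lambda.$$

*(iii) $\Gamma$ is not injective on $\overline{\mathbb D}$, or $\Gamma'$ has a zero in $\mathbb D$. Then learning is impossible: $\inf_n\mathfrak M_n(S,d)>0$ for $S=1$ or for $S=2$.*

*Algorithm 1 attains both upper bounds.*

## 4. Analysis

### 4.1. Comparison of Annotations

For a one-bit annotation, the two coordinates of $\Gamma$ sum to one, so it suffices to examine either of them.

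| Annotation | Coordinate of $\Gamma$ | Case of Theorem 3 |
|---|---|---|
| Clean or corrupted | $e^{-\lambda z}$ | (i) if $\lambda<\pi$, otherwise (iii) |
| An alarm that each photon triggers independently with probability $q>0$ | $e^{-q\lambda z}$ | (i) if $q\lambda<\pi$, otherwise (iii) |
| Mild or severe: $\mathbf 1\{s\le r\}$ with $r\ge1$ | $e^{-\lambda z}\sum_{s\le r}(\lambda z)^s/s!$ | always (iii) |
| Exactly one photon | $\lambda ze^{-\lambda z}$ | (i) if $\lambda<1$, (ii) if $\lambda=1$, (iii) if $\lambda>1$ |

The first two rows follow from the period of the exponential. In the third, $\Gamma'(0)=0$. In the fourth, the only critical point is $1/\lambda$. Moreover, $ze^{-z}$ has the strictly increasing argument $t-\sin t$ at $z=e^{it}$, so it is injective on $\mathbb T$, and hence on $\overline{\mathbb D}$ by the argument principle.

One bit per example therefore suffices for every $\lambda$, and an insensitive alarm can succeed where a perfect one fails. The label "mild or severe" never suffices.

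### 4.2. Ablation Study

**Without extrapolation.** Let $x=y$ be uniform on $\{\pm1\}$, let each photon add $1.9/S$, and use the classifiers $\operatorname{sign}(x-\theta)$. Then $W_S=0$ for $0.9<\theta<1$, and $W_S\ge1/2$ for $\theta<0.9$.

Consider the SharpDRO objective with logistic loss $\ell(t)=\log(1+e^{-t})$ and radius $\rho\le0.05$. This covers GroupDRO and the default radius of [1]. Suppose that no training severity exceeds $S/40$, and that at least 45% of the clean examples are positive. At $\theta=0$ the objective is at most $\ell(0.9)<0.35$. For $\theta\ge0.9$ it is at least the loss on the clean group, hence at least

$$0.45\,\ell(1-\theta)+0.55\,\ell(1+\theta)\ge0.45\,\ell(0.1)+0.55\,\ell(1.9)>0.36.$$

So every minimizer has excess risk at least $1/2$. For fixed $\lambda$ and $n=S^3$, both suppositions hold with probability tending to one, while the excess risk of Algorithm 1 tends to zero.

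**Without commutativity.** The factorial cost returns for every learner.

**Proposition 4.** *Let $S\ge2$ and drop (A1). There are two linear maps of $\mathbb R^{S+1}$ such that, for linear classifiers and exact annotations, the minimax excess risk is at least $1/4$ whenever $n\le S!/(2\lambda^S)$.*

*Proof.* In a basis $e_0,\dots,e_S$, let $U_\pm e_j=e_{j+1}$ for $j<S-1$, $U_\pm e_{S-1}=\pm e_S$, and $U_\pm e_S=0$. Take $x=ye_0$ with $y$ uniform, and $\nu=\delta_{U_\pm}$. The weight vector $e_0+\dots+e_{S-1}\pm e_S$ has $W_S=0$.

The errors of any classifier at severity $S$ under the two instances sum to one. The two training sets can be coupled to agree unless some example has $s\ge S$. This has probability at most $n\,\mathbb E\binom sS=n\lambda^S/S!\le1/2$. The two expected excess risks therefore sum to at least $1/2$. ∎

## 5. Conclusion

For commuting photon-limited corruptions, the scarcity of severe examples does not determine the limit of robust generalization. Mild corruptions control the risk up to severity of order $\sqrt{n/d}$, provided that the annotations reveal enough, and the map $\Gamma$ says exactly when they do.

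These results are statistical, and we do not claim that Algorithm 1 runs in polynomial time. The upper bounds hold in every model, whereas the lower bounds are worst-case over models. Corruptions that violate (A1) or (A2), such as JPEG compression in general, are not covered.

---

# Supplementary Material

Section A proves the upper bounds of Theorems 1–3, and Section B proves the lower bounds.

## A. Upper Bounds

### A.1. Preliminaries

Let $\mathcal A$ be the Banach algebra of power series $F(z,w)=\sum_{i,j\ge0}F_{ij}z^iw^j$ with $|F|_1=\sum|F_{ij}|<\infty$. It contains every function holomorphic near $\overline{\mathbb D}^2$. For an entire function $f=\sum f_jz^j$, put

$$[f](z,w)=\frac{f(z)-f(w)}{z-w},\qquad\text{so that}\qquad |[f]|_1\le\sum_j j|f_j|.$$

We use the following standard results.

- **(F1)** The expected uniform deviation of an empirical measure of $n$ points, over a class of sets of VC dimension at most $d$, is at most $C\sqrt{d/n}$ [13].
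- **(F2)** Finitely many elements of $\mathcal A$ with no common zero in $\overline{\mathbb D}^2$ generate the unit ideal. This is Wiener's lemma: the characters of $\mathcal A$ are the evaluations at points of $\overline{\mathbb D}^2$ [17].
- **(F3)** Every effective divisor on $\mathbb C^2$ is the divisor of an entire function [18].
- **(F4)** Suppose that finitely many holomorphic functions on an open bidisc have finitely many common zeros. If a holomorphic $q$ vanishes at these zeros, then a power of $q$ lies in the ideal they generate. This combines Rückert's Nullstellensatz with Cartan's Theorem B [18].
- **(F5)** If $q,D$ are entire and $q$ vanishes at each zero of $D$ in $\overline{\mathbb D}^2$, then $|q|^r\le C|D|$ on $\overline{\mathbb D}^2$ for some integer $r\ge 1$ and some $C$. This is the Łojasiewicz inequality [19].

By Step 3 of Algorithm 1,

$$W_S(\hat h)-\inf_{\mathcal H}W_S\le2\max_{s\le S}\|K_{\hat\nu}^s\hat P_0-P_s\|+1/n.\tag{3}$$

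### A.2. Useful Lemmas

Fix two instances $(P_0,\nu)$ and $(P_0',\nu')$. Primes mark objects belonging to the second.

**Lemma A.1.** *The map $F\mapsto F(K,K')$ is an algebra homomorphism on $\mathcal A$, and $\|F(K,K')\mu\|\le|F|_1\|\mu\|$. In particular,*

$$\|(K^s-K'^s)\mu\|\le s\,\|(K-K')\mu\|.\tag{4}$$

*Proof.* By (A1) and Fubini's theorem, $K$ and $K'$ commute. Both are contractions in total variation, so the series converge and multiply as usual. Since $(K\mu)(E_h)=\int\mu(E_{h\circ u})\,\nu(du)$, assumption (A2) gives $\|K\mu\|\le\|\mu\|$, and likewise for $K'$. Summing over monomials proves the bound. For (4), apply it with $F=[z^s]$ to the measure $(K-K')\mu$. ∎

Now let the annotation be finite. Put $g(z)=\sum_ag_a(z)=e^{\lambda(z-1)}$, so that $\Gamma_a=g_a/g$. Define

$$Q=\sum_aQ_a,\qquad f_s(z)=z^s/g(z),\qquad \delta=\sum_a\|Q_a-Q_a'\|\le2.$$

Then $Q_a=\Gamma_a(K)Q$ and $P_s=f_s(K)Q$. Expanding the exponential gives

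$$|\Gamma_a|_1\le e^{2\lambda},\qquad|f_s|_1=e^{2\lambda},\qquad|[f_s]|_1\le(s+\lambda)e^{2\lambda}.$$

**Lemma A.2.** *Let $D_a=[\Gamma_a]$ and $\xi=(K-K')Q$. Then*

$$\|D_a(K,K')\xi\|=\|(\Gamma_a(K)-\Gamma_a(K'))Q\|\le(1+e^{2\lambda})\delta,\tag{5}$$

$$\|P_s-P_s'\|\le e^{2\lambda}\delta+\|(f_s(K)-f_s(K'))Q\|\le e^{2\lambda}\big(\delta+(s+\lambda)\|\xi\|\big).\tag{6}$$

*Proof.* We have $\|Q-Q'\|\le\delta$. Apply Lemma A.1 to the identities

$$(\Gamma_a(K)-\Gamma_a(K'))Q=Q_a-Q_a'+\Gamma_a(K')(Q'-Q),$$

$$P_s-P_s'=f_s(K')(Q-Q')+(f_s(K)-f_s(K'))Q.$$

The last term equals $[f_s](K,K')\xi$. ∎

The common zeros of the $D_a$ are the pairs $z\ne w$ with $\Gamma(z)=\Gamma(w)$, together with the pairs $(z,z)$ with $\Gamma'(z)=0$. This is how the cases of Theorem 3 arise.

**Lemma A.3.** *In case (i), $\|P_s-P_s'\|\le C(1+s)\delta$.*

*Proof.* By (F2), $1=\sum_aB_aD_a$ with $B_a\in\mathcal A$ depending only on $\lambda$ and $\Lambda$. Apply this identity to $\xi$. By (5), $\|\xi\|\le(1+e^{2\lambda})\delta\sum_a|B_a|_1$. Now use (6). ∎

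**Lemma A.4.** *For the clean flag and $1\le\lambda<\pi$, there is an absolute constant $C$ such that*

$$\|P_s-P_s'\|\le C\Big(s+\frac1{\pi-\lambda}\Big)\delta.$$

*Proof.* Let $X=\lambda(w-z)$, so $|X|_1=2\lambda<2\pi$. Write

$$\frac X{e^X-1}=1+XY,\qquad Y=-\frac12+\sum_{j\ge1}\frac{\mathsf B_{2j}}{(2j)!}X^{2j-1}.$$

The Bernoulli numbers satisfy $|\mathsf B_{2j}|/(2j)!\le4(2\pi)^{-2j}$. Hence

$$|Y|_1\le\frac12+\frac2\pi\sum_{j\ge1}(\lambda/\pi)^{2j-1}\le\frac12+\frac2{\pi-\lambda}.$$

Let $F=f_s(z)-f_s(w)=-X[f_s]/\lambda$. Since $X=(1+XY)(e^X-1)$ and $\Gamma_0(z)=e^{-\lambda z}$,

$$F=\big(FY-[f_s]/\lambda\big)(e^X-1)=\big(FY-[f_s]/\lambda\big)\,e^{\lambda w}\,\big(\Gamma_0(z)-\Gamma_0(w)\big).$$

The multiplier of $\Gamma_0(z)-\Gamma_0(w)$ has norm at most $e^{3\lambda}(2|Y|_1+1+s/\lambda)$. Apply (5) and the first inequality of (6). ∎

**Lemma A.5.** *In case (ii), $\|P_s-P_s'\|\le C(1+s)\delta^\kappa$ for some $\kappa\in(0,1)$.*

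*Proof.* The map $\Gamma'$ has finitely many zeros $\zeta_1,\dots,\zeta_J$ on $\mathbb T$. The common zero set of the $D_a$ in $\overline{\mathbb D}^2$ is $Z=\{(\zeta_j,\zeta_j):1\le j\le J\}$. Let $I$ be the ideal that the $D_a$ generate in $\mathcal A$.

*Step 1: every polynomial $q$ that vanishes on $Z$ has a power in $I$.*

By (F3), choose an entire $D$ whose divisor is the greatest common divisor of the divisors of the nonzero $D_a$. Then $D_a=DH_a$, where the $H_a$ are entire and have a discrete set of common zeros.

On a slightly larger open bidisc, these common zeros all lie in $Z$. By (F4), $q^{r_1}=\sum_aB_aH_a$ with $B_a\in\mathcal A$.

The zeros of $D$ in $\overline{\mathbb D}^2$ also lie in $Z$, so $|q|^{r_2}\le C|D|$ there by (F5). The function $F=q^{3r_2+2}/D$ is holomorphic on $\mathbb D^2$. Its derivatives of order at most two are bounded by $C|q|^{3r_2}/|D|^3$, hence are bounded. Parseval's identity gives $\sum(1+i+j)^4|F_{ij}|^2<\infty$, and Cauchy–Schwarz gives $F\in\mathcal A$. Thus

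$$q^{r_1+3r_2+2}=\sum_aFB_aD_a\in I.$$

*Step 2: an approximate Bézout identity.*

Let $V_N(z)=\frac1N\sum_{i<N}z^i$. Then $|V_N|_1=1$ and $|(1-z)V_N|_1=2/N$. Also, $1-V_N$ is $1-z$ times a polynomial of norm at most $N$. Put

$$T_j=V_N(\bar\zeta_jz)V_N(\bar\zeta_jw),\qquad \Phi=\prod_{j=1}^J(1-T_j).$$

We have $|T_j|_1=1$ and $|(z-w)T_j|_1\le4/N$. Moreover, $1-T_j$ is a combination of $z-\zeta_j$ and $w-\zeta_j$ with coefficients of norm at most $N$.

It follows that $\Phi$ is a combination, with coefficients of norm at most $N^J$, of $2^J$ polynomials $q_i$ that vanish on $Z$ and do not depend on $N$. By Step 1, choose $r$ with $q_i^r\in I$ for all $i$, and set $m=2^Jr$. Every term in the expansion of $\Phi^m$ contains some $q_i^r$. Therefore

$$\Phi^m=\sum_aB_{a,N}D_a,\qquad|B_{a,N}|_1\le CN^{Jm}.$$

On the other hand, $1-\Phi^m$ is a signed sum of fewer than $2^{Jm}$ nonempty products of the $T_j$. Hence $|(z-w)(1-\Phi^m)|_1\le C/N$.

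Apply $1=\Phi^m+(1-\Phi^m)$ to $\xi$. Using (5) and $\|Q\|\le1$,

$$\|\xi\|\le CN^{Jm}\delta+C/N.$$

Take $\kappa=1/(Jm+1)$ and $N=\lceil\delta^{-\kappa}\rceil$, or let $N\to\infty$ if $\delta=0$. Then use (6). ∎

### A.3. Proofs of the Upper Bounds

The excess risk is always at most one, which accounts for the truncations.

**Theorem 1.** Let $e_s=\|\widetilde P_s-P_s\|$ for $s=0,1$, using an arbitrary law if a group is empty. The group size $n_s$ satisfies $\mathbb E(n_s+1)^{-1}\le1/(np_s)$. So (F1) and Jensen's inequality give $\mathbb Ee_s\le C\sqrt{d/(np_s)}$.

The true noise law satisfies $\|K\widetilde P_0-\widetilde P_1\|\le e_0+e_1$. By the choice of $\hat\nu$,

$$\|(K_{\hat\nu}-K)\widetilde P_0\|\le2(e_0+e_1)+1/n.$$

By (4),

$$\|K_{\hat\nu}^s\widetilde P_0-P_s\|\le e_0+s(2e_0+2e_1+1/n).$$

Now apply (3). ∎

**Theorem 3 and the clean flag.** Let the primed instance be the output of Step 2. The true instance is a candidate in that step, so

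$$\delta\le2\sum_a\|\widetilde Q_a-Q_a\|+1/n.$$

By (F1), $\mathbb E\delta\le C|\mathsf A|\sqrt{d/n}$. Combine (3) with Lemma A.3, A.4 or A.5. In the last case, Jensen's inequality gives the exponent $\alpha=\kappa/2$. ∎

**Thin support.** Let $\mathcal E$ consist of the sets $E_h$ and $E_h\cap\{x\in M\cup M'\}$, with $h\in\mathcal H$ and $M,M'\in\mathcal M$. By Sauer's lemma, its VC dimension is $O(d)$.

In place of Step 2, choose a thin-support instance whose training law $Q'$ is closest to the empirical law uniformly over $\mathcal E$, up to $1/n$. As above, $\tau=\sup_{E\in\mathcal E}|Q(E)-Q'(E)|$ has mean $O(\sqrt{d/n})$.

Let $M$ and $M'$ carry the clean data of the true and the fitted instance. Under *both* instances, $M\cup M'$ has probability one at severity zero and probability zero at all other severities. Thus, with $Q_0=p_0P_0$ and $Q_0'=p_0P_0'$,

$$(Q_0-Q_0')(E_h)=(Q-Q')\big(E_h\cap\{x\in M\cup M'\}\big).$$

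Hence $\|Q_0-Q_0'\|\le\tau$, and the quantity $\delta$ for the clean flag is at most $3\tau$. Lemma A.4 and (3) complete the proof. ∎

## B. Lower Bounds

### B.1. Preliminaries

All lower bounds use one model. Let $\mathcal X=\{0,\dots,k\}\times\mathbb C$ be a disjoint union of planes. On each plane, a map in $G$ fixes the origin and otherwise acts by

$$x\mapsto\omega\,(|x|-m)_+\,x/|x|.$$

The rotation $\omega\in\mathbb T$ and the shrinkage $m\in\{0,1,\dots\}$ may depend on the plane. These maps commute.

A *polar rectangle* is a set $\{x:|x|\in I,\ x/|x|\in J\}$, where $I\subset(0,\infty)$ is an interval and $J$ is an arc, possibly empty or full. Let $\mathcal H$ consist of the classifiers whose positive set on each plane is a union of two polar rectangles. Preimages of polar rectangles are polar rectangles, so (A2) holds.

The VC dimension is at most $d_1(k+1)$ for an absolute constant $d_1$. Take $d_0=2d_1$ and $k=\lfloor d/d_1\rfloor-1$, so that $k\asymp d$.

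Plane $0$ serves to select which severities matter. Fix an integer $R\in[0,S]$. On this plane, put mass $1/3$ at $(x,y)=(0,-1)$ and mass $1/3$ at $(R,+1)$, and let every photon have $(\omega,m)=(1,1)$. For $s\ge R$, every classifier incurs error $1/3$ here. For $s<R$, the rule "predict $+1$ if and only if $x\ne0$" incurs none.

Let $\ell_s(h)\in[0,1]$ be the conditional error on the remaining planes, whose total mass is $1/3$. Then

$$W_S(h)\ge\frac13+\frac13\max_{R\le s\le S}\ell_s(h),\tag{7}$$

with equality if $h$ uses the rule above on plane $0$.

### B.2. A Useful Lemma

Integrals over $\mathbb T$ are taken with respect to the uniform probability measure. The next lemma allows countably many annotation values.

**Lemma B.1.** *Let $z_\pm\in\overline{\mathbb D}$, $\beta_\pm\in\mathbb C$ with $|\beta_\pm|\le1/4$, and $0\le b\le1/4$. Assume either that $R=S$, or that $b=0$ and $z_\pm=e^{\pm i\phi}$ with $0\le(S-R)\phi\le\pi/2$. Define*

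$$v_\pm=\beta_\pm\frac{z_\pm^R+z_\pm^S}2,\qquad\eta_\pm(x)=\operatorname{Re}(v_\pm\bar x)-b,$$

$$\Delta=\int_{\mathbb T}\min(|\eta_+|,|\eta_-|)\,\mathbf 1\{\eta_+\eta_-<0\},\qquad\chi^2=\sum_a\frac{|\beta_+g_a(z_+)-\beta_-g_a(z_-)|^2}{g_a(1)}.$$

*If $n\chi^2\le k$, then $\mathfrak M_n(S,d)\ge\Delta/12$. Moreover, if $b=0$ and $v_\pm\neq0$, then*

$$\Delta\ge\frac1\pi\min(|v_+|,|v_-|)\,\sin^2\Big(\frac12\arg\frac{v_+}{v_-}\Big).\tag{8}$$

*Proof.* For $\sigma\in\{\pm\}^k$, give each plane $j\ge1$ mass $1/(3k)$. On that plane, let $x$ be uniform on $\mathbb T$, with $\mathbb E[y\mid x]=\operatorname{Re}(\beta_{\sigma_j}\bar x)-b$. Let a photon act there by a random rotation with mean $z_{\sigma_j}$. At severity $s$, the input is still uniform, and $\beta_{\sigma_j}$ is replaced by $\beta_{\sigma_j}z_{\sigma_j}^s$.

Let $h_\sigma\in\mathcal H$ predict $\operatorname{sign}\eta_{\sigma_j}$ on plane $j$, and use the rule above on plane $0$. We claim that

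$$\max_{R\le s\le S}\ell_s(h_\sigma)=\tfrac12\big(\ell_R(h_\sigma)+\ell_S(h_\sigma)\big).$$

This is trivial if $R=S$. Otherwise the error on plane $j$ is $\frac12-\frac1\pi|\beta_{\sigma_j}|\cos((s-\frac{R+S}2)\phi)$, which is largest at both endpoints.

The function $\eta_{\sigma_j}$ is the regression function of the equal mixture of severities $R$ and $S$. So (7) gives, for every $h$,

$$W_S(h)-W_S(h_\sigma)\ge\frac1{3k}\sum_{j=1}^k\int_{\mathbb T}|\eta_{\sigma_j}|\,\mathbf 1\{h(j,x)\ne\operatorname{sign}\eta_{\sigma_j}(x)\}.\tag{9}$$

The two values of the $j$-th integral, for $\sigma_j=\pm$, sum to at least $\Delta$.

Conditionally on plane $j$, the observation $(x,y,a)$ has density

$$g_a(1)(1-by)+y\operatorname{Re}\big(\beta_{\sigma_j}g_a(z_{\sigma_j})\bar x\big)\ge g_a(1)/2,$$

relative to uniform $x$, uniform $y$ and counting measure in $a$. Flipping $\sigma_j$ therefore changes the law of one example by at most $\chi^2/(3k)$ in chi-square divergence. For $n$ examples, the Kullback–Leibler divergence is at most $1/3$. By Pinsker's inequality, the total variation distance is less than $1/2$.

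Averaged over the two values of $\sigma_j$, the $j$-th integral thus has expectation at least $\Delta/4$ for any learner. Averaging (9) over $\sigma$ gives $\Delta/12$.

For (8), let $\gamma\in[0,\pi]$ be the angle between $v_+$ and $v_-$. The signs disagree on two arcs of length $\gamma$, so

$$\Delta\ge\frac2\pi\min|v_\pm|\int_0^{\gamma/2}\sin t\,dt\ge\frac1\pi\min|v_\pm|\,\sin^2(\gamma/2).\qquad∎$$

### B.3. Proofs of the Lower Bounds

Unless stated otherwise, $b=0$ and $z_\pm=e^{\pm i\phi}$.

**Theorems 1 and 3(i).** For exact annotations, $g_s(z)=p_sz^s$. Take $R=S$, $\phi=\pi/(2S)$ and $\beta_\pm=\epsilon$. Then $v_\pm=\pm i\epsilon$, so $\Delta\ge\epsilon/\pi$. Also,

$$\chi^2=4\epsilon^2\sum_sp_s\sin^2(s\phi)\le\pi^2\epsilon^2(\lambda+\lambda^2)/S^2.$$

Lemma B.1 applies with

$$\epsilon=\min\Big\{\frac14,\ \frac{S\sqrt{k/n}}{\pi\sqrt{\lambda+\lambda^2}}\Big\}.$$

Every annotation can be simulated from $s$, so this lower bound holds for every $\Lambda$. ∎

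*Remark.* The choice $R=0$ gives the same order and needs no shrinkage. The rate in Theorem 1 is therefore tight already for linear classifiers on $\mathbb R^{2k}$, under random rotations of the coordinate planes.

**Theorem 2(a).** The only generating function is $g$. Take $\phi=\pi/2$ and $\beta_\pm=e^{\mp i\lambda}/4$. Then $\beta_\pm g(\pm i)=e^{-\lambda}/4$, so $\chi=0$.

The half-angle in (8) is $(R+S)\pi/4-\lambda$ modulo $\pi$. For $R=S$ or $R=S-1$, it is at distance at least $\pi/8$ from $\pi\mathbb Z$. In both cases $|v_\pm|\ge1/(4\sqrt2)$. Hence $\Delta\ge c$. ∎

**Theorem 2(b), clean flag.** Here $g_0=e^{-\lambda}$ and $g_1(z)=e^{-\lambda}(e^{\lambda z}-1)$. Take $\beta_\pm=\epsilon$, so that the half-angle in (8) is $(R+S)\phi/2$.

Suppose first that $1\le\lambda<\pi$. Take $\phi=\pi/2$, with $R=S$ for odd $S$ and $R=S-1$ for even $S$. Then $\Delta\ge c\epsilon$ and

$$\chi^2=\frac{4\epsilon^2e^{-2\lambda}\sin^2\lambda}{1-e^{-\lambda}}\le\epsilon^2(\pi-\lambda)^2.$$

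Choose $\epsilon=\min\{1/4,\sqrt{k/n}/(\pi-\lambda)\}$. The larger of this bound and the bound of Theorem 1 has the claimed order.

Now suppose that $\lambda\ge\pi$. Choose $\phi\in(\pi/6,\pi/2]$ with $\lambda\sin\phi=\pi\lfloor\lambda/\pi\rfloor$. Then $e^{\lambda z_+}=e^{\lambda z_-}$, so $\chi=0$, and we take $\epsilon=1/4$.

If $S=1$, take $R=1$ and use $\sin\phi>1/2$. If $S\ge2$, the half-angles for $R=S$ and $R=S-1$ differ by $\phi/2\in(\pi/12,\pi/4]$. One of them is therefore at distance at least $\pi/24$ from $\pi\mathbb Z$. In all cases $\Delta\ge c$. ∎

**Theorem 2(b), thin support.** Every family used for the clean flag has $R\ge1$. Add a coordinate $t\in\mathbb T$, ignored by $\mathcal H$. Let it equal $1$ on clean data, and let each photon rotate it by an independent uniform angle. With $\mathcal M=\{\{t=1\}\}$, these instances have thin support.

Their training sets can be simulated from flagged training sets in the original model. At severities $s\ge R$, the coordinate $t$ is independent uniform noise, so a classifier that reads it is merely randomized. Inequalities (7) and (9) remain valid after averaging over $t$. The same lower bounds follow. ∎

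**Theorem 3(ii).** Let $\Gamma'(\zeta)=0$ with $|\zeta|=1$. Take

$$R=S,\qquad z_\pm=\zeta e^{\pm i\phi},\qquad\beta_\pm=\epsilon/g(z_\pm),\qquad\epsilon=e^{-2\lambda}/4.$$

Then $\beta_\pm g_a(z_\pm)=\epsilon\Gamma_a(z_\pm)$. The difference $\Gamma_a(z_+)-\Gamma_a(z_-)$ is odd in $\phi$ and has zero derivative at $\phi=0$. Hence $\chi^2\le C\phi^6$.

On the other hand, $|v_\pm|\ge\epsilon$, and the half-angle in (8) is $S\phi-\lambda\operatorname{Re}(\zeta)\sin\phi$. For $S>\lambda$ and small $\phi$, this gives $\Delta\ge c_S\phi^2$. Take $\phi$ to be a sufficiently small multiple of $(k/n)^{1/6}$. ∎

**Theorem 3(iii), $\Gamma$ not injective.** Let $\Gamma(z_+)=\Gamma(z_-)$ for distinct $z_\pm\in\overline{\mathbb D}$. Take $R=S$ and $\beta_\pm=e^{-2\lambda}/(4g(z_\pm))$. Then $\chi=0$.

If $\beta_+z_+^S=\beta_-z_-^S$ held for both $S=1$ and $S=2$, it would force $z_+=z_-$. So $v_+\ne v_-$ for one of these values of $S$.

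Choose $0<b<\max|v_\pm|$. A nonempty arc $\{x\in\mathbb T:\operatorname{Re}(v\bar x)>b\}$ determines $v$ through its center and its length. The two arcs therefore differ on a set of positive measure. Hence $\Delta>0$, independently of $n$. ∎

**Theorem 3(iii), interior critical point.** Let $\Gamma'(\zeta)=0$ with $|\zeta|<1$. Equivalently,

$$g_a'(\zeta)=\lambda g_a(\zeta)\quad\text{for every }a.\tag{10}$$

Set $R=S$, $\tau=(1-|\zeta|)/2$ and $\epsilon=1/(2+2\lambda)$. We build two instances, indexed by $\sigma=\pm1$, that put all the remaining mass on plane $1$.

Conditionally on this plane, write $x=rt$ with $r\in\{1,2\}$ and $t\in\mathbb T$. On the circle of radius $r$, give $(t,y)$ the density $\frac12+y\operatorname{Re}(\beta_r\bar t)$ relative to uniform $t$ and $y$, where

$$(\beta_2,\beta_1)=(\epsilon,\,-\sigma\tau\lambda\epsilon).$$

With probability $\tau$, a photon has $(\omega,m)=(\sigma,1)$. Otherwise it has $m=0$ and a random rotation with mean $\zeta/(1-\tau)$.

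At every severity, the density on each circle is its mass plus a term $y\operatorname{Re}(\beta_r\bar t)$. The masses do not depend on $\sigma$, and the labels at the origin are balanced. One photon updates the coefficients by

$$(\beta_2,\beta_1)\mapsto(\zeta\beta_2,\ \zeta\beta_1+\sigma\tau\beta_2).$$

At severity $s$ they are therefore

$$\beta_2^{(s)}=\epsilon\zeta^s,\qquad\beta_1^{(s)}=\sigma\tau\epsilon\,(s\zeta^{s-1}-\lambda\zeta^s).$$

By (10), $\sum_sp_s\Lambda(a\mid s)\beta_1^{(s)}=0$ for every $a$. So the two instances have the same training law.

However, $\beta_1^{(1)}\ne0$ unless $\lambda\zeta=1$, and in that case $\beta_1^{(2)}\ne0$. Fix $S\in\{1,2\}$ accordingly. The Bayes classifiers at severity $S$ use a half-circle at each radius, so they belong to $\mathcal H$. They are opposite on the circle of radius $1$.

By (7), the excess risks of any classifier under the two instances sum to at least $\frac2{3\pi}|\beta_1^{(S)}|$. Hence $\mathfrak M_n(S,d)\ge\frac1{3\pi}|\beta_1^{(S)}|>0$ for all $n$. ∎
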